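\documentclass[12pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\de}{\mathrm{e}}
\newcommand{\di}{\mathrm{i}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\veps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\liml}{\overset{\mathcal{D}}{\longrightarrow}}

\begin{document}

\title[Residual correlation in long autoregressions]{Testing for residual correlation when the autoregressive order is proportional to the sample size}
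\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An autoregression of order $p$ is fitted by least squares to $n$ observations of a stable autoregressive process, with $p/n\to x\in(0,1)$. We prove that the Breusch-Godfrey statistic for residual correlation of order $q$ converges in distribution to $\kappa(x)\chi^2_q$. The function $\kappa$ is positive and continuous, and it depends neither on the coefficients of the process nor on the distribution of the noise. Up to sign, it is the logarithmic derivative of the limiting residual variance, which differs from the one of linear regression. Consequently, neither the Lagrange multiplier form nor the $F$ form of the test keeps its nominal level in this regime, whereas critical values simulated from a white noise are asymptotically exact. The main step is a homogenization argument showing that the fitted polynomial is almost bounded on the unit circle.
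\end{abstract}

\maketitle

\section{Introduction}

The tests of Durbin \cite{Durbin}, Breusch \cite{Breusch} and Godfrey \cite{Godfrey} are the standard way to decide whether an autoregression has left some correlation in its residuals. For a fixed order $p$, their theory is well established. Nielsen \cite{Nielsen} obtained the chi-square limit of the associated lag order test without a stability assumption. Pro\"ia \cite{Proia} described the least squares estimator under an autoregressive noise of any order $q$, and derived a further chi-square procedure. The practical concern in this literature is that $p$ is often not small compared with $n$. It motivates the simulations on 30 observations in \cite{Proia}, as well as the recommendation of Kiviet \cite{Kiviet} to use an $F$ statistic with the degrees of freedom of linear regression.

\smallskip

The natural asymptotic framework for this concern is $p/n\to x>0$. The theory of long autoregressions does not reach it. Berk \cite{Berk} requires $p^3/n\to0$, and later results such as those of Jirak \cite{Jirak} or Gupta and Seo \cite{GuptaSeo} still require $p/n\to0$. The proportional regime is understood for exogenous regressors, see Anatolyev \cite{Anatolyev}, and for the logistic model, where Sur, Chen and Cand\`es \cite{SCC} found a rescaled chi-square limit. The design of an autoregression is of a different nature: it is a Toeplitz matrix made of the same $n$ variables as the response. For such designs, Broersen and Wensink \cite{BW} proposed variance formulas on the basis of simulations. To the best of our knowledge, no limit distribution has been established for a test of fixed order $q$.

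\smallskip

This paper provides it. Let $\cR_p$ be the residual sum of squares at order $p$, and $\wh T_n$ the Breusch-Godfrey statistic of order $q$. We show in Theorem \ref{ThmMain} that there is a universal function $\varrho$ such that
\begin{equation*}
\frac{\cR_p}{n}\longrightarrow\sigma^2\varrho(x)\quad\text{a.s.}\qquad\text{and}\qquad \wh T_n\liml\kappa(x)\,\chi^2_q\quad\text{with}\quad\kappa=-\frac{\varrho^{\,\prime}}{\varrho}>0 .
\end{equation*}
Linear regression would give $\varrho(x)=1-x$. Here $\varrho(x)=1-x+x^2/2+o(x^2)$, so the usual count of degrees of freedom is incorrect.

\smallskip

The statistic depends on a few entries, of size $n^{-1/2}$, of the inverse of a large random Gram matrix. Spectral limit theorems such as \cite{BDJ} do not see them. Their fluctuations are governed by the size of the fitted polynomial on the unit circle, and a lower bound on the Gram matrix does not control this size: in the Steklov problem it can be of order $\sqrt p$ \cite{ADT}. We prove that for Gaussian white noise it is $n^{o(1)}$, by comparing the regression, around each frequency, with a much shorter one. This adapts the oscillating test functions of Murat and Tartar \cite{MT} and the principle of Avellaneda and Lin \cite{AL} that homogenization yields regularity. Localization in frequency was used for the top eigenvalue of random Toeplitz matrices by Sen and Vir\'ag \cite{SV}. The last steps use a Gaussian covariance identity as in \cite{Chatterjee}, and a self-improving Lindeberg comparison in the spirit of \cite{KY}.

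\smallskip

Section 2 deals with the design, Section 3 with the least squares estimator and Section 4 with the partial correlations. The test is studied in Section 5. The proofs are gathered in the Appendix.

\smallskip

\noindent\textbf{Notations.} We write $z=\de^{\di\omega}$, and $L^2$ is the space of square integrable functions for the uniform probability on the circle, with norm $\Vert\cdot\Vert$. For an interval $I$, $\Pi_I$ is the projection onto the span of $\{z^t,\ t\in I\}$. The operator $f\otimes f$ is $y\mapsto\la y,f\ra f$. An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. As in \cite{KY}, $\xi\prec\zeta$ or $\xi=O_\prec(\zeta)$ means that $|\xi|\le n^\veps\zeta$ w.o.p. for every $\veps>0$, uniformly in the remaining indices. Finally, $x_0<1$ is an arbitrary fixed number.

\section{On the asymptotic properties of the design}

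For $t\geq1$, consider the process
\begin{equation}\label{Model}
\cA(L)Y_t=V_t,
\end{equation}
where $L$ is the lag operator and $\cA$ is a polynomial of fixed degree $p_0\ge0$, with $\cA(0)=1$ and no zero in the closed unit disk. As in \cite{Proia}, all variables are zero for $t\le0$. The $V_t$ are independent and identically distributed, centered, of variance $\sigma^2$, with a bounded density and finite moments of all orders. By scaling, we take $\sigma=1$ in all proofs.

Until Section 5 we only regress the noise on its own lags. Two kinds of independent sequences $(V_t)$ are used.
\begin{itemize}
\item[(H)] Each $V_t$ is real, and either has the distribution above or is $\cN(0,1)$.
\item[(G$_\tau$)] Each $V_t$ is centered complex Gaussian, with $\dE|V_t|^2=1$ and $\dE V_t^2=\tau\in[0,1]$. The expectation is then written $\dE_\tau$.
\end{itemize}
Thus (G$_1$) is the real Gaussian noise and (G$_0$) is the circular one. Let $\Pi_-=\Pi_{(-\infty,0]}$ and
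\begin{equation*}
v(z)=\frac1{\sqrt n}\sum_{t=1}^nV_t\,z^{t-n},\qquad X_k=\Pi_-\,v\,\Pi_{[0,k]},\qquad S_k=X_k^*X_k .
\end{equation*}
On polynomials of degree at most $k$, $S_k$ is the Gram matrix of the lags $0,\dots,k$ of the noise, divided by $n$.

\begin{lem}\label{LemInv}
Under \textnormal{(H)} or \textnormal{(G$_\tau$)}, $\Vert v\Vert_\infty\prec1$ and $\Vert S_k^{-1}\Vert\prec1$ for $k\le x_0n$.
\end{lem}
\begin{proof}See Appendix.\end{proof}

It is convenient to treat residuals and coefficients together. On $L^2\oplus L^2$, let
\begin{equation*}
M=\begin{pmatrix}-1&v\\ \bar v&0\end{pmatrix},\qquad Q_k=\Pi_-\oplus\Pi_{[0,k]} .
\end{equation*}
The inverse of $Q_kMQ_k$ on the range of $Q_k$, extended by zero, is
\begin{equation*}
G_k=\begin{pmatrix}X_kS_k^{-1}X_k^*-\Pi_-&X_kS_k^{-1}\\ S_k^{-1}X_k^*&S_k^{-1}\end{pmatrix}.
\end{equation*}
We call $(z^t,0)$ and $(0,z^t)$ the coordinate vectors. Three of them lie on the edges of the range of $Q_k$, namely $e_1=(0,1)$, $e_2=(0,z^k)$ and $e_3=(1,0)$. For $b\in\{1,2,3\}$, set
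\begin{equation*}
u_b^k=G_ke_b=(r_b^k,c_b^k)\qquad\text{and}\qquad J_b^k=\la u_b^k,e_b\ra .
\end{equation*}
The fitted polynomial of order $k$ is $c_1^k/J_1^k$, and the residual variance is $1/J_1^k$. The first two identities below are operator forms of the classical least squares ladder recursions \cite{LMF}.

\begin{lem}\label{LemRec}
In the setting of Lemma \ref{LemInv}, $J_1^k>0$, $J_2^k>0$, $J_3^k<0$ and $|J_b^k|^{\pm1}\prec1$. Moreover,
\begin{align}
G_{k+1}-G_k&=\frac{u_2^{k+1}\otimes u_2^{k+1}}{J_2^{k+1}},\label{Rec1}\\
G_{k+1}-z\,G_k\,\bar z&=\frac{u_1^{k+1}\otimes u_1^{k+1}}{J_1^{k+1}}+\frac{zu_3^k\otimes zu_3^k}{|J_3^k|},\label{Rec2}
\end{align}
and, at every point of the circle,
\begin{equation}\label{Rec3}
\frac{|u_1^{k+1}|^2}{J_1^{k+1}}+\frac{|u_3^k|^2}{|J_3^k|}=1+\frac{|u_2^{k+1}|^2}{J_2^{k+1}}.
\end{equation}
\end{lem}
\begin{proof}See Appendix.\end{proof}

\section{On the behavior of the least squares estimator}

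We begin with a weak estimate, which holds for the circular noise and a well chosen order.

\begin{lem}\label{LemCorr}
Consider \textnormal{(G$_0$)} with a large sample size $N$, and let $(\log N)^{-3}\le x\le x_0$. There are a deterministic order $k$ with $|k-xN|\le N^{3/4}$ and real numbers $\mu_b=\mu_b(N,x)$ with $|\mu_b|^{\pm1}\prec1$ such that, for every coordinate vector $y$,
\begin{equation*}
\la u_b^k-\mu_be_b,\,y\ra\prec N^{-1/9}\qquad\text{and}\qquad\la Mu_b^k-e_b,\,y\ra\prec N^{-1/9}.
\end{equation*}
\end{lem}
\begin{proof}See Appendix.\end{proof}

These solutions serve as test functions for any much longer regression. This is the central step of the paper.

\begin{prop}\label{PropHom}
Fix $C\ge2$. Let $N$ and $x$ be as in Lemma \ref{LemCorr}, let $N^2\le n\le N^C$ and $|p/n-x|\le N^{-1/4}$. Then, under \textnormal{(G$_\tau$)} with sample size $n$, uniformly in $\tau$,
\begin{equation*}
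\Vert u_b^p\Vert_\infty\prec N\qquad\text{and}\qquad J_b^p-\mu_b(N,x)\prec N^{-1/27}.
\end{equation*}
\end{prop}
\begin{proof}See Appendix.\end{proof}

\begin{cor}\label{CorHom}
Let $c=1/108$. There are functions $j_b$ on $(0,1)$ such that, under \textnormal{(G$_\tau$)}, for $(\log n)^{-2}\le x\le x_0$ and $|k/n-x|\le n^{-1/8}$,
\begin{equation}\label{LLN}
\Vert u_b^k\Vert_\infty\prec1\qquad\text{and}\qquad J_b^k-j_b(x)\prec n^{-c}.
\end{equation}
The functions $j_1$ and $j_2$ are nondecreasing, at least equal to $1$, and locally H\"older continuous with exponent $c$.
\end{cor}
\begin{proof}
The first bound is Proposition \ref{PropHom} with $N=\lfloor n^\veps\rfloor$, for an arbitrarily small $\veps$. For large $N$ and $N\le N'\le N^2$, a comparison with the sample size $N'^2$ gives $|\mu_b(N,x)-\mu_b(N',x)|\le N^{-1/54}$. Hence $\mu_b(N,x)=j_b(x)+O(N^{-1/54})$ for some $j_b(x)$, and $N=\lfloor\sqrt n\rfloor$ gives the second bound. If $|x-x'|\le n^{-1/8}/2$, the same $k$ can be used for $x$ and $x'$, which gives the H\"older continuity. Monotonicity follows from \eqref{Rec1} and \eqref{Rec2}. Finally, $J_1^k$ and $J_2^k$ are at least $\Vert v\Vert^{-2}$, which tends to $1$.
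\end{proof}

The limiting residual variance is
\begin{equation}\label{Rho}
\varrho(x)=1/j_1(x).
\end{equation}

\begin{prop}\label{PropRho}
We have $\varrho(x)=1-x+x^2/2+o(x^2)$ as $x\to0$, and $\varrho(x)\le\de^3(1-x)$ for all $x\in(0,1)$.
\end{prop}
\begin{proof}See Appendix.\end{proof}

\section{On the behavior of the partial correlations}

In this section, $k/n$ stays in a compact subset of $(0,1)$. Let
\begin{equation*}
\eta_k=\sqrt n\,\la S_k^{-1}1,z^k\ra .
\end{equation*}
For a real noise, the least squares partial correlation at lag $k$ is $-\eta_k/(nJ_1^kJ_2^k)^{1/2}$, and \eqref{Rec1} gives
\begin{equation}\label{Incr}
J_1^k-J_1^{k-1}=\frac{\eta_k^2}{n\,J_2^k}.
\end{equation}

Whenever expectations or derivatives are taken in this section and its proofs, $S_k^{-1}$ stands for $(S_k+n^{-10})^{-1}$, acting on polynomials of degree at most $k$ and extended by zero. By Lemma \ref{LemInv}, this changes the inverse by $O_\prec(n^{-10})$. All quantities then become smooth, and they and their derivatives are polynomially bounded in $n$ and $V$. Hence bounds of the form $\prec$ carry over to moments.

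Let $V'$ be an independent copy of $V$ and $V^s=sV+\sqrt{1-s^2}\,V'$ for $s\in[0,1]$. A superscript $s$ indicates a quantity computed from $V^s$. We call \emph{field} a function on the circle obtained from $v$, $v^s$ and monomials by a bounded number of the following operations: sum, product, conjugation, multiplication by a bounded constant, and application of $S_k^{-1}$, of $(S_k^s)^{-1}$ or of $\Pi_I$ with $|I|\le 2n$.

\begin{lem}\label{LemField}
Under \textnormal{(G$_\tau$)}, for every field $f$ and every deterministic bounded function $y$,
\begin{equation*}
\la f,y\ra-\dE_\tau\la f,y\ra\prec\frac{\Vert y\Vert}{\sqrt n}\qquad\text{and}\qquad\dE_\tau\la f,y\ra-\dE_0\la f,y\ra\prec\frac{\Vert y\Vert_\infty}{n}.
\end{equation*}
\end{lem}
\begin{proof}See Appendix.\end{proof}

\begin{prop}\label{PropTlc}
The function $j_1$ is continuously differentiable on $(0,1)$, with $j_1'>0$. Let $p/n\to x\in(0,1)$, and let $(a_k)$ be deterministic real weights, depending on $n$, supported by $|k-p|\le2\log^2n$ and such that $\sum a_k^2\to1$. Then, under \textnormal{(G$_1$)},
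\begin{equation}\label{Tlc}
\sum_ka_k\eta_k\liml\cN\big(0,\,j_1'(x)\,j_2(x)\big).
\end{equation}
\end{prop}
\begin{proof}See Appendix.\end{proof}

\begin{prop}\label{PropUniv}
Under \textnormal{(H)}, the off-diagonal entries of $S_k^{-1}$ are $O_\prec(n^{-1/2})$, we have $J_b^k-j_b(k/n)\prec n^{-c}$ for $b\in\{1,2\}$, and \eqref{Tlc} still holds.
\end{prop}
\begin{proof}See Appendix.\end{proof}

\section{A statistical testing procedure}

We return to the process \eqref{Model}. Let $\cR_p$ be the residual sum of squares in the regression of $Y_t$ on $Y_{t-1},\dots,Y_{t-p}$ over $1\le t\le n$. Denote by $\wh\theta_p$ the last estimated coefficient and by $\wh Z_t$ the residuals, with $\wh Z_t=0$ for $t\le0$. The Breusch-Godfrey statistic $\wh T_n$ is $n$ times the uncentered $R^2$ in the regression of $\wh Z_t$ on $Y_{t-1},\dots,Y_{t-p}$ and $\wh Z_{t-1},\dots,\wh Z_{t-q}$.

Almost surely $\wh\theta_p\neq0$, since it is a nonzero rational function of observations having a density. These regressors then span the same space as the first $p+q$ lags of $Y$. The statistic and its $F$ form are therefore
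\begin{equation*}
\wh T_n=n\,\frac{\cR_p-\cR_{p+q}}{\cR_p}\qquad\text{and}\qquad\wh F_n=\frac{n-p-q}{q}\cdot\frac{\cR_p-\cR_{p+q}}{\cR_{p+q}}.
\end{equation*}
For $q=1$, $\wh F_n$ is the squared $t$-ratio of the last coefficient at order $p+1$.

\begin{thm}\label{ThmMain}
Let $\varrho$ be given by \eqref{Rho}. The function $\kappa=-\varrho^{\,\prime}/\varrho$ is continuous and positive on $(0,1)$. For the process \eqref{Model}, if $q\ge1$ is fixed and $p/n\to x\in(0,1)$, then
\begin{equation*}
\lim_{n\to\infty}\frac{\cR_p}{n}=\sigma^2\varrho(x)\quad\textnormal{a.s.}
\end{equation*}
In addition,
\begin{equation*}
\wh T_n\liml\kappa(x)\,\chi^2_q\qquad\text{and}\qquad q\,\wh F_n\liml(1-x)\,\kappa(x)\,\chi^2_q .
\end{equation*}
\end{thm}
\begin{proof}See Appendix.\end{proof}

Fix a level $0<\alpha<1$. Let $z_{n,p,q}$ be the $(1-\alpha)$-quantile of $\wh T_n$ when $(Y_t)$ is a standard Gaussian white noise. It involves no unknown parameter and can be simulated.

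\begin{cor}\label{CorTest}
In the setting of Theorem \ref{ThmMain}, the following statements hold.
\begin{enumerate}
\item The test rejecting when $\wh T_n>z_{n,p,q}$ has asymptotic level $\alpha$ for every $x\in(0,1)$.
\item With the chi-square critical value, the supremum over $x$ of the asymptotic level of $\wh T_n$ is $1$.
\item With the Fisher critical value, the asymptotic level of $\wh F_n$ is strictly less than $\alpha$ on an open set of values of $x$ accumulating at $0$.
\item For all sufficiently small $x>0$, the limit of $\cR_p/(n-p)$ is strictly greater than $\sigma^2$.
\end{enumerate}
\end{cor}
\begin{proof}
Since $\kappa(x)>0$, $z_{n,p,q}$ tends to the $(1-\alpha)$-quantile of $\kappa(x)\chi^2_q$, whence (1). By Proposition \ref{PropRho}, $\int_0^x\kappa=-\log\varrho(x)$ diverges as $x\to1$, so $\kappa$ is unbounded and (2) follows. As $x\to0$, the same integral is $x+o(x^2)$. It would be at least $x+x^2/2$ if $(1-y)\kappa(y)\ge1$ held on $(0,x)$, and this proves (3). The expansion of $\varrho$ gives (4).
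\end{proof}

\section{Concluding remarks}

It is observed in \cite{Proia} that an autoregression driven by an autoregressive noise falls under the null hypothesis once enough lags are fitted. Theorem \ref{ThmMain} applies to this situation, with $\cA$ the product of the two polynomials. It shows that when the number of lags is a fraction of the sample size, the limit remains free of nuisance parameters but its scale changes. On average over small values of $x$, $\kappa$ equals $1$ to first order. The degrees of freedom correction, which is exact for a fixed design with Gaussian errors, thus introduces a first order error here.

We have no closed form for $\varrho$. The true order $p_0$ is fixed, and nothing is claimed for a process having a number of nonzero coefficients proportional to $n$. Finally, the proofs use the zero initial values. Discarding the first $p$ observations is a different procedure in this regime, and it remains to be studied.

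\section*{Technical appendix}

\noindent\textbf{Proof of Lemma \ref{LemInv}.} Each moment of $v(\de^{\di\omega})$ is bounded uniformly in $n$ and $\omega$. A grid and Bernstein's inequality for polynomials give $\Vert v\Vert_\infty\prec1$.

Fix $\veps>0$, and let $\delta=1-x_0$, $a=n^{-\veps/n}$ and $W(z)=z^{n-1}v(z)$. Divide the circle into $100n$ equal arcs. We claim that w.o.p. each arc contains a point $z_i$ with
\begin{equation}\label{Points}
|W(az_i)|\ge n^{-\delta\veps/2}.
\end{equation}
Fix an integer $m$, let $h=2\pi/(100nm)$, and take the points $\omega+jh$, $0\le j<m$, of one arc. The values of $W(a\,\cdot)$ at these points form the vector $BV$, where $B_{jt}=n^{-1/2}a^t\de^{\di t(\omega+jh)}$ for $0\le t<n$. If $P$ is the polynomial with coefficient vector $\xi\in\mathbb{C}^m$, then
\begin{equation*}
\Vert\xi^{T}B\Vert^2\ge\frac{\de^{-2\veps}}{n}\sum_{t\le n/\log n}|P(\de^{\di th})|^2\ge c_m(\log n)^{-2m-1}\Vert\xi\Vert^2,
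\end{equation*}
with $c_m>0$ independent of $n$. The last step is Lagrange interpolation along each progression of $m$ indices with step $\lfloor n/(m\log n)\rfloor$. Since $\mathrm{Re}(B^*B)\ge B^*B/2$, the restriction of $B$ to $\dR^n$ has at least $m$ singular values above $(\log n)^{-m-1}$ for large $n$.

By Theorem 1.1 of \cite{RV}, if a random vector has independent coordinates with densities bounded by $K$, its projection onto any $m$-dimensional subspace has a density bounded by $(CK)^m$. Apply this to $\mathrm{Re}\,V$, conditionally on $\mathrm{Im}\,V$. All $m$ points violate \eqref{Points} with probability at most $n^{-m\delta\veps/2+o(1)}$. As $m$ is arbitrary, the claim follows.

Let $f$ be a polynomial of degree at most $2n$. The step function equal to $f(z_i)$ on the $i$-th arc differs from $f$ in $L^2$ by at most $(4\pi/100)\Vert f\Vert$. Take $g$ of degree at most $k$ with $\Vert g\Vert=1$, and apply this remark to $g(a\,\cdot)$ and $(Wg)(a\,\cdot)$. We get
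\begin{equation*}
\Vert(Wg)(a\,\cdot)\Vert\ge\tfrac12n^{-\delta\veps/2}\Vert g(a\,\cdot)\Vert\ge\tfrac12n^{-\delta\veps/2}a^k\ge\tfrac12n^{-\veps+\delta\veps/2}.
\end{equation*}
On the other hand, the terms of $Wg$ of degree less than $n$ have norm $\Vert X_kg\Vert$, and the other terms are damped by at least $a^n=n^{-\veps}$. So the left-hand side is at most $\Vert X_kg\Vert+n^{-\veps}\Vert v\Vert_\infty$. Hence, w.o.p., $\Vert X_kg\Vert\ge n^{-\veps}$ for all such $g$. \hfill$\Box$

\bigskip

\noindent\textbf{Proof of Lemma \ref{LemRec}.} Lemma \ref{LemInv} gives $\Vert G_k\Vert\prec1$, and $J_1^k,J_2^k\ge\Vert v\Vert^{-2}$. If $\xi^*$ is the last row of $X_k$ and $S'=S_k-\xi\xi^*$, then $J_3^k=-(1+\xi^*S'^{-1}\xi)^{-1}$. Lemma \ref{LemInv} with $n-1$ observations gives $1/|J_3^k|\prec1$.

When a coordinate vector $e$ is added to the range of the projection, the bordering formula shows that the inverse changes from $G$ to $G'$ with $G'-G=G'e\otimes G'e/\la G'e,e\ra$. This gives \eqref{Rec1}. Both $Q_{k+1}$ and $zQ_k\bar z$ are obtained from $\Pi_-\oplus\Pi_{[1,k+1]}$ by adding one vector, namely $e_1$ and $ze_3$. As $M$ commutes with $z$, \eqref{Rec2} follows.

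The operator $G^\circ=G_k+(\Pi_-\oplus0)$ has a trigonometric polynomial kernel. Subtracting \eqref{Rec1} from \eqref{Rec2},
\begin{equation}\label{CD}
G^\circ-zG^\circ\bar z=\frac{u_1^{k+1}\otimes u_1^{k+1}}{J_1^{k+1}}+\frac{zu_3^k\otimes zu_3^k}{|J_3^k|}-\frac{u_2^{k+1}\otimes u_2^{k+1}}{J_2^{k+1}}-ze_3\otimes ze_3 .
\end{equation}
The kernel of the left-hand side is $(1-\de^{\di(\omega-\omega')})G^\circ(\omega,\omega')$. Taking its trace at $\omega=\omega'$ gives \eqref{Rec3}. \hfill$\Box$

\bigskip

\noindent\textbf{Proof of Lemma \ref{LemCorr}.} Sum \eqref{Rec1} over $k\le(1+x_0)N/2$. We obtain $\sum_k|\la u_2^k,y\ra|^2\prec\Vert y\Vert^2$, simultaneously for all $y\in L^2\oplus L^2$. The $u_b^k$ are trigonometric polynomials of degree less than $N$. Hence, with $d_k=|\la u_2^{k+1},e_1\ra|+|\la u_2^k,e_3\ra|$,
\begin{equation*}
\sum_kd_k^2\prec1\qquad\text{and}\qquad\sup_\omega\sum_k|u_2^k(\omega)|^2\prec N .
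\end{equation*}
Applying \eqref{Rec2} to $(0,z^{k+1})$ gives $\Vert u_2^{k+1}-zu_2^k\Vert\prec d_k$, and so $\Vert u_2^{k+1}-zu_2^k\Vert_\infty\prec\sqrt N\,d_k$. At each $\omega$, one of any $\ell$ consecutive values of $|u_2^k(\omega)|$ is $O_\prec(\sqrt{N/\ell})$. Therefore
\begin{equation*}
\Vert u_2^k\Vert_\infty\prec\sqrt N\Big(\ell^{-1/2}+\sum_{0\le i<\ell}d_{k+i}\Big).
\end{equation*}
Take $\ell=\lfloor N^{1/4}\rfloor$ and average over $|k-xN|\le N^{3/4}$. By the Cauchy-Schwarz inequality and \eqref{Rec3}, the average of $\max_b\Vert u_b^k\Vert_\infty$ is $O_\prec(N^{3/8})$. Since $3/8<7/18$, there is a deterministic $k$ in this range for which the event
\begin{equation*}
A=\Big\{\max_b\Vert u_b^k\Vert_\infty\le N^{7/18}\Big\}
\end{equation*}
has probability at least $3/4$.

We drop the index $k$, and mark with a prime the quantities computed from a point $V'\in A$. We have $u_b-u_b'=-G(M-M')u_b'$ and $\Vert(M-M')u_b'\Vert\le\Vert v-v'\Vert\,\Vert u_b'\Vert_\infty$. Thus, simultaneously for all $V'\in A$,
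\begin{equation}\label{Stab}
\Vert u_b-u_b'\Vert+\Vert Mu_b-M'u_b'\Vert\prec N^{-1/9}\,\Vert V-V'\Vert .
\end{equation}
Let $\xi$ be the real or imaginary part of $\la u_b,y\ra$ or $\la Mu_b,y\ra$, and let $m$ be a median of $\xi$. The sets $A\cap\{\xi\le m\}$ and $A\cap\{\xi\ge m\}$ have probability at least $1/4$. By Gaussian concentration, the distance from $V$ to each of them is $O_\prec(1)$. So \eqref{Stab} gives $\xi-m\prec N^{-1/9}$.

Under (G$_0$), the distribution of $v$ is invariant under
\begin{equation}\label{Sym}
v(\omega)\longmapsto\de^{\di\varphi}\,v(\omega+\vartheta).
\end{equation}
This conjugates $M$ and $G$ by the unitary map $(r,g)\mapsto(\de^{\di\varphi}r(\cdot+\vartheta),g(\cdot+\vartheta))$, which multiplies distinct coordinate vectors by distinct characters of $(\varphi,\vartheta)$. For $y\ne e_b$, the variable $\xi$ is therefore symmetric and we may take $m=0$. For $y=e_b$, we have $\la Mu_b,e_b\ra=1$, and we take for $\mu_b$ a median of $J_b$. \hfill$\Box$

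\bigskip

\noindent\textbf{Proof of Proposition \ref{PropHom}.} Let $u$ be one of $u_1^p,u_2^p,u_3^p$, and $Q=Q_p$. A tilde marks the objects of Lemma \ref{LemCorr}, with sample size $N$ and order $k$. Set
\begin{equation*}
\gamma=\frac1{27},\qquad\lambda=\frac pk,\qquad K_1=\lambda N^{2\gamma},\qquad K=\lambda N^{-4\gamma},
\end{equation*}
and note that $\lambda N/n-1\prec N^{-1/4}$. Functions on the circle are regarded as periodic functions of $\omega\in\dR$. Let $\phi$ be a real even Schwartz function whose Fourier transform is $1$ on $[-1,1]$ and $0$ outside $(-2,2)$, and let $\phi_K(\omega)=K\phi(K\omega)$. With a dot for the pointwise product in $\mathbb{C}^2$, define
\begin{equation*}
D_b=(u-\mu_bMu)\cdot\bar e_b,\qquad\cE^2=|\phi_{K_1}|*|u|^2,\qquad E^2=\sup_{\omega_0}\,K\!\int_{|\omega-\omega_0|\le1/K}|u|^2\,\dd\omega .
\end{equation*}
Since $QMu$ is an edge vector, the first component of $Mu$ has no frequency in $(-\infty,0)$ and its second component has none in $(0,p)$. The same holds for $\wt M\wt u_b$, with $k$ in place of $p$.

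\smallskip

\noindent\emph{Step 1: a local coupling.} Fix $\omega_0$ with $|\sin\omega_0|\ge N^{2\gamma}/\lambda$. For this step only, extend $(V_t)$ to $t\le0$ by independent copies. For $0\le j<N$, let $I_j=[\lambda j,\lambda(j+1))\cap\dZ$ and
\begin{equation*}
\zeta_j=|I_j|^{-1/2}\sum_{t\in I_j}V_{n-t}\,\de^{-\di t\omega_0}.
\end{equation*}
These variables are independent and Gaussian, with $\dE|\zeta_j|^2=1$. Summing a geometric series gives $\dE\zeta_j^2=O(N^{-2\gamma})$. A real-linear map within $O(N^{-2\gamma})$ of the identity therefore turns $\zeta_j$ into a standard circular variable $\wt\zeta_j$. Put $\wt v(\omega)=N^{-1/2}\sum_j\wt\zeta_j\de^{-\di j\omega}$.

The variable $v(\omega)-\wt v(\lambda(\omega-\omega_0))$ is centered Gaussian. Comparing coefficients, its standard deviation is at most a constant times
\begin{equation*}
\lambda|\omega-\omega_0|+|\lambda N/n-1|^{1/2}+\lambda^{-1/2}+N^{-2\gamma}.
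\end{equation*}
Use a grid where $\lambda|\omega-\omega_0|\le1$, and $\Vert v\Vert_\infty+\Vert\wt v\Vert_\infty\prec1$ elsewhere. Simultaneously for all $\omega\in\dR$,
\begin{equation}\label{Coupling}
v(\omega)-\wt v(\lambda(\omega-\omega_0))\prec\lambda|\omega-\omega_0|+N^{-2\gamma}.
\end{equation}

\smallskip

\noindent\emph{Step 2: Green's identity.} In the next formula, $\wt u_b$ and $\wt M$ are evaluated at $\lambda(\omega-\omega_0)$. Since $\wt M$ is Hermitian,
\begin{multline}\label{Green}
\int_\dR\phi_{K_1}(\omega-\omega_0)\Big[u\cdot\overline{\wt M\wt u_b}-Mu\cdot\overline{\wt u_b}\Big]\dd\omega\\
=\int_\dR\phi_{K_1}(\omega-\omega_0)\,(\wt M-M)u\cdot\overline{\wt u_b}\ \dd\omega .
\end{multline}
Let $K'=N^{2\gamma}$. By \eqref{Coupling} and the Cauchy-Schwarz inequality, the right-hand side is
\begin{equation*}
\prec\cE(\omega_0)\Big(\int_\dR|\phi_{K'}(\omega)|\Big(|\omega|+\frac1{K'}\Big)^2|\wt u_b(\omega)|^2\dd\omega\Big)^{1/2}\prec\frac{\Vert\wt u_b\Vert}{\sqrt{K'}}\,\cE(\omega_0)\prec N^{-\gamma}\cE(\omega_0).
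\end{equation*}

On the left-hand side, expand $\wt M\wt u_b$ and $\wt u_b$ in coordinate vectors. The dilation by $\lambda$ sends the three edges of the short regression to those of the long one. Two frequencies interact only if they differ by less than $2K_1$. In each product, one factor has its frequencies inside the range of $Q$, and the other outside or on the edges. Hence only the $O(K')$ coordinate vectors within distance $2K'$ of an edge contribute, and each corresponding integral is $O_\prec(\cE(\omega_0))$.

By Lemma \ref{LemCorr}, we can therefore replace $\wt M\wt u_b$ by $\wt e_b$ and $\wt u_b$ by $\mu_b\wt e_b$, with an error $O_\prec(K'N^{-1/9}\cE(\omega_0))$. Note that $K'N^{-1/9}=N^{-\gamma}$. The left-hand side of \eqref{Green} then becomes $\phi_{K_1}*D_b(\omega_0)$, up to a factor of modulus one. We have proved that
\begin{equation}\label{Local}
\phi_{K_1}*D_b(\omega_0)\prec N^{-\gamma}\,\cE(\omega_0).
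\end{equation}
This statement no longer involves the coupling.

\smallskip

\noindent\emph{Step 3: the coefficients near the edges.} By Fubini's theorem and Markov's inequality, \eqref{Local} holds w.o.p. for all $\omega_0$ outside a subset of the circle of measure $O(N^{2\gamma}/\lambda)=O(N^{-2\gamma}/K)$. On that subset we use the trivial bound $O_\prec(\cE(\omega_0))$. Now $\phi_K=\phi_K*\phi_{K_1}$ and $|\phi_K|*\cE^2=O(E^2)$. The Cauchy-Schwarz inequality gives
\begin{equation}\label{Jump}
\Vert\phi_K*D_b\Vert_\infty\prec N^{-\gamma}E .
\end{equation}
Write $\phi_K*D_b=f_b-\mu_bg_b$, where $f_b=\phi_K*(u\cdot\bar e_b)$ and $g_b=\phi_K*(Mu\cdot\bar e_b)$. These trigonometric polynomials have degree at most $2K<p$. Their constant terms are $O_\prec(1)$, and their other frequencies lie on opposite sides of $0$. Fourier partial sums of length $O(n)$ have norm $O(\log n)$ on $L^\infty$, and $1/|\mu_b|\prec1$. So \eqref{Jump} yields
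\begin{equation}\label{Edge}
H:=\max_b\big(\Vert f_b\Vert_\infty+\Vert g_b\Vert_\infty\big)\prec1+N^{-\gamma}E .
\end{equation}

\smallskip

\noindent\emph{Step 4: an energy estimate.} Let $\chi$ be a trigonometric polynomial of degree at most $K$. Only the coefficients of $u$ within distance $K$ of an edge enter $(1-Q)\chi u$, and only those of $Mu$ within distance $K$ of an edge enter $Q\chi Mu$. These are coefficients of $f_be_b$ and $g_be_b$, so both vectors have norm at most $3H\Vert\chi\Vert$. Since
\begin{equation*}
Q\chi u=G_p\big(Q\chi Mu-QM(1-Q)\chi u\big),
\end{equation*}
we obtain $\Vert\chi u\Vert\prec H\Vert\chi\Vert$, simultaneously for all $\chi$.

Take for $\chi$ the Dirichlet kernel of degree $\lfloor K\rfloor$ centered at an arbitrary $\omega_0$. It is of order $K$ on $|\omega-\omega_0|\le1/K$, and $\Vert\chi\Vert^2=O(K)$. Hence $E\prec H$. Together with \eqref{Edge}, this gives $E\prec1$ and $H\prec1$. Next,
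\begin{equation*}
K|u(\omega_0)|\le\Vert\chi u\Vert_\infty=O(\sqrt n)\,\Vert\chi u\Vert\prec\sqrt{nK},
\end{equation*}
so $\Vert u\Vert_\infty\prec\sqrt{n/K}\prec N$. Finally, for $u=u_b^p$, the constant term of $\phi_K*D_b$ is $J_b^p-\mu_b$, and \eqref{Jump} completes the proof. \hfill$\Box$

\bigskip

\noindent\textbf{Proof of Proposition \ref{PropRho}.} We work under (G$_0$). For small $x$, take $n=\lceil\exp(x^{-1/2})\rceil$ and $p=\lceil xn\rceil$. Then \eqref{LLN} applies, and every negative power of $n$ is $o(x^3)$. Let $I+\Delta$ be the block of $S_p$ indexed by $1,\dots,p$, and let $g$ be the corresponding part of its first column. By the Schur complement formula,
\begin{equation}\label{Exp}
1/J_1^p=\Vert v\Vert^2-\Vert g\Vert^2+g^*\Delta g-(\Delta g)^*(I+\Delta)^{-1}\Delta g .
\end{equation}
Writing $\Pi_-=1-\Pi_{(0,\infty)}$ in $S_p$, we get
\begin{equation*}
\Vert\Delta\Vert\le\big\Vert\Pi_{[-p,p]}|v|^2-1\big\Vert_\infty+\big\Vert\Pi_{(-p,0]}v\big\Vert_\infty^2 .
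\end{equation*}
At a given $\omega$, the first function is a centered Gaussian quadratic form, whose matrix has spectral norm $O(x)$ and squared Hilbert-Schmidt norm $O(x)$. The second is Gaussian with variance $O(x)$. Bernstein's tail bound and a grid give $\Vert\Delta\Vert=O(\sqrt{x\log n})=o(1)$ with probability at least $1-1/n$. On this event, the last term of \eqref{Exp} is $(1+o(1))\Vert\Delta g\Vert^2$. The complement is negligible in expectation, because all the other terms, including $1/J_1^p\le\Vert v\Vert^2$, are bounded by a polynomial in $\Vert v\Vert_\infty$.

Call $i-j$ the lag of the entry $(i,j)$ of $S_p$. By Wick's formula, the joint cumulant of $m$ entries is $O(n^{1-m})$, and it vanishes unless their lags sum to zero. For nonzero lags summing to zero, it is $(1+O(x))/n$ if $m=2$ and $(2+O(x))/n^2$ if $m=3$. Also $\dE|g_i|^2=(n-i)/n^2$ and $\dE\Delta_{ii}=-i/n$. Up to $o(x^2)$, it follows that
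\begin{equation*}
\dE\Vert g\Vert^2=x-\frac{x^2}2,\qquad\dE[g^*\Delta g]=2x^2-\frac{x^2}2,\qquad\dE\Vert\Delta g\Vert^2=x^2+\frac{x^2}2 .
\end{equation*}
In the second formula, the two terms come from the off-diagonal and diagonal entries of $\Delta$. In the third, they come from the pairings $j=l$ and $j+l=i$ in $\sum\dE[\Delta_{ij}g_j\overline{\Delta_{il}g_l}]$. Taking expectations in \eqref{Exp} gives the expansion of $\varrho$.

Now fix $x\in(0,1)$, and let $k=\lfloor xn\rfloor$ and $d=n-k$. Denote by $R(m,i)$ the residual sum of squares at order $i$ computed from $V_1,\dots,V_m$. Removing the first column repeatedly,
\begin{equation*}
\det(nS_k)=\prod_{i=0}^kR(d+i,i)\ge\big((\varrho(x)-o(1))\,n/\de\big)^{k+1}\qquad\text{w.o.p.}
\end{equation*}
Here we used $R(m,i)\ge R(m,\lfloor xm\rfloor)$ for $m=d+i$, then \eqref{LLN}, and the fact that the geometric mean of $d,\dots,n$ is at least $n/\de$.

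Replace $V_t$ by $\de^{-(t-1)/d}V_t$ in the design matrix $(V_{t-j})$. The minor on the rows $t_0<\dots<t_k$ is multiplied by $\exp(-\sum_j(t_j-j-1)/d)\ge\de^{-(k+1)}$. The Cauchy-Binet formula and Hadamard's inequality give
\begin{equation*}
\det(nS_k)\le\Big(\de^2\sum_t\de^{-2(t-1)/d}|V_t|^2\Big)^{k+1}\le(\de^2d)^{k+1}
\end{equation*}
with probability tending to $1$. Hence $\varrho(x)\le\de^3(1-x)$. \hfill$\Box$

\bigskip

\noindent\textbf{Proof of Lemma \ref{LemField}.} Let $w(\omega)=n/(1+n\,\mathrm{dist}(\omega,2\pi\dZ))$. Its integral over the circle is $O(\log n)$. Convolution with $w$ multiplies each of the bounds $w$ and $w(2\,\cdot)$ by at most $O(\log n)$.

Call an operator \emph{local} if it is the sum of a multiplication by a function with supremum $O_\prec(1)$ and of an integral operator with kernel bounded by $O_\prec(1)\,w(\omega-\omega')$. Local operators are stable under composition and have norm $O_\prec(1)$ on $L^2$ and $L^\infty$. The projections $\Pi_I$ with $|I|\le2n$ are local. So is $S_k^{-1}$. Indeed, its kernel is $O_\prec(n)$ by Lemma \ref{LemInv}, and it is $O_\prec(1)/|1-\de^{\di(\omega-\omega')}|$ by \eqref{CD} and \eqref{LLN}. The regularization only changes this kernel by $O_\prec(n^{-9})$. In particular, $\Vert f\Vert_\infty\prec1$ for every field $f$.

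Let $\partial_t$ and $\bar\partial_t$ be the derivatives in $V_t$ and $\bar V_t$. We claim that, for every field $f$, there are local operators $\cT$ and $\cT'$, independent of $t$, such that
\begin{equation}\label{D1}
\sqrt n\,\partial_tf=\cT z^{t-n},\qquad\sqrt n\,\bar\partial_tf=\cT'z^{n-t},
\end{equation}
and that
\begin{equation}\label{D2}
\Big|\sum_t\partial_t^2f(\omega)\Big|+\Big|\sum_t\bar\partial_t^2f(\omega)\Big|\prec\frac{w(2\omega)}n .
\end{equation}
We argue by induction on the construction of $f$. Both claims are clear for $v$, $v^s$ and monomials, and they are preserved by sums, conjugation and $\Pi_I$. If $f$ and $g$ satisfy \eqref{D1}, the bound $|\sum_t\de^{\di t(\omega_1+\omega_2)}|=O(w(\omega_1+\omega_2))$ gives
\begin{equation}\label{Cross}
\sum_t\partial_tf(\omega)\,\partial_tg(\omega)\prec\frac{w(2\omega)}n,
\end{equation}
and likewise for $\bar\partial_t$. This settles the products. For $g=S_k^{-1}f$ and $\Pi=\Pi_{(-n,0]}$, we have
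\begin{align*}
\partial_tg&=S_k^{-1}\big(\partial_tf-\bar v\,\Pi(g\,\partial_tv)\big),&\partial_t^2g&=S_k^{-1}\big(\partial_t^2f-2\bar v\,\Pi(\partial_tv\,\partial_tg)\big),\\
\bar\partial_tg&=S_k^{-1}\big(\bar\partial_tf-\bar\partial_t\bar v\;\Pi(vg)\big),&\bar\partial_t^2g&=S_k^{-1}\big(\bar\partial_t^2f-2\,\bar\partial_t\bar v\;\Pi(v\,\bar\partial_tg)\big).
\end{align*}
The formulas on the left give \eqref{D1}, and those on the right, with \eqref{Cross}, give \eqref{D2}. The operator $(S_k^s)^{-1}$ and the derivatives in $V'$ are treated in the same way.

By \eqref{D1} and Bessel's inequality, the gradient of $F=\la f,y\ra$ has norm $O_\prec(n^{-1/2}\Vert y\Vert)$. The Gaussian inequality $\dE|F-\dE F|^m\le C_m\dE\Vert\nabla F\Vert^m$, valid for all $m\ge1$ \cite{Pisier}, gives the first statement. By Gaussian integration by parts, the derivative of $\dE_\tau F$ in $\tau$ is $\frac12\dE_\tau\sum_t(\partial_t^2+\bar\partial_t^2)F$, plus the same term for $V'$. So \eqref{D2} gives the second statement. \hfill$\Box$

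\bigskip

\noindent\textbf{Proof of Proposition \ref{PropTlc}.} Let $\Pi=\Pi_{(-n,0]}$, and consider the fields
\begin{equation*}
A_k=\overline{c_1^k}\,r_2^k,\qquad B_k=r_1^k\,\overline{c_2^k},\qquad\alpha_k=\Pi A_k,\qquad\beta_k=\Pi B_k .
\end{equation*}

\noindent\emph{Step 1: Gaussian approximation.} Under (G$_1$), differentiating $S_k^{-1}$ shows that $\nabla\eta_k$ is the vector of Fourier coefficients of $-(\alpha_k+\beta_k)$. The symmetry \eqref{Sym} multiplies $\eta_k$ by $\de^{\di k\vartheta}$. Apart from rotating them, it multiplies $A_k$ by $\de^{\di(\varphi-k\vartheta)}$ and $B_k$ by $\de^{\di(\varphi+k\vartheta)}$. Applying it to $V$ and $V'$ together, we see that $\eta_k$, $A_k$ and $B_k$ are centered under (G$_0$), and that
\begin{equation*}
\dE_0\la\alpha_k+\beta_k,\alpha_l^s+\beta_l^s\ra=\mathbf 1_{k=l}\,\Gamma_n(k,s),\qquad\Gamma_n(k,s)=\dE_0\la\alpha_k,\alpha_k^s\ra+\dE_0\la\beta_k,\beta_k^s\ra .
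\end{equation*}
Both terms of $\Gamma_n(k,s)$ are nonnegative, since the Ornstein-Uhlenbeck semigroup consists of positive semidefinite operators. Under (G$_1$), Lemma \ref{LemField} gives $\eta_k\prec1$, $\dE_1\eta_k\prec n^{-1/2}$ and
\begin{equation*}
\la\nabla\eta_k(V),\nabla\eta_l(V^s)\ra=\mathbf 1_{k=l}\,\Gamma_n(k,s)+O_\prec(n^{-1/2}).
\end{equation*}
Let $\Gamma_n(k)=\int_0^1\G_n(k,s)\dd s$, where $\G_n=\Gamma_n$. We use the identity
\begin{equation*}
\dE[FH]-\dE F\,\dE H=\int_0^1\dE\big[\nabla H(V)\cdot\nabla F(V^s)\big]\dd s .
\end{equation*}
First, it gives $\dE_1\eta_k^2=\Gamma_n(k)+O_\prec(n^{-1/2})$. Next, take $F=\sum a_k\eta_k$ and $H=\de^{\di tF}$. The characteristic function $\psi$ of $F$ then satisfies $\psi'(t)=-t\,\psi(t)\sum a_k^2\Gamma_n(k)+o(1)$, locally uniformly in $t$. It remains to identify the limit of $\Gamma_n(k)$ and to prove that it is positive.

\smallskip

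\noindent\emph{Step 2: regularity in $k$.} Let $d\ge1$ and $h=d/n$. By Lemma \ref{LemRec}, $G_{k+d}-G_k$ and $G_{k+d}-z^dG_k\bar z^d$ are positive semidefinite. Any such operator $\Delta$ satisfies $\Vert\Delta e\Vert^2\le\Vert\Delta\Vert\la\Delta e,e\ra$. By Corollary \ref{CorHom},
\begin{equation*}
\Vert u_1^{k+d}-u_1^k\Vert^2\prec J_1^{k+d}-J_1^k\prec h^c,\qquad\Vert u_2^{k+d}-z^du_2^k\Vert^2\prec J_2^{k+d}-J_2^k\prec h^c .
\end{equation*}
Together with $\Vert u_b\Vert_\infty\prec1$, this gives $\Vert A_{k+d}-z^dA_k\Vert+\Vert B_{k+d}-\bar z^dB_k\Vert\prec h^{c/2}$. Commuting $z^{\pm d}$ with $\Pi$ affects $2d$ Fourier coefficients of $A_k$ or $B_k$, and each of them is $O_\prec(n^{-1/2})$ by Lemma \ref{LemField}. So the same bounds hold for $\alpha$ and $\beta$, and
\begin{equation}\label{Holder}
\Gamma_n(k+d)-\Gamma_n(k)\prec h^{c/2}.
\end{equation}

\smallskip

\noindent\emph{Step 3: the limit.} Let $k=\lfloor xn\rfloor$ and $n^{-c/2}\le h\le n^{-c/4}$. Sum \eqref{Incr} over the $\lfloor hn\rfloor$ orders following $k$, use \eqref{LLN}, take expectations and apply \eqref{Holder}. With $c'=c^2/10$, we obtain
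\begin{equation*}
\Gamma_n(k)=j_2(x)\,\frac{j_1(x+h)-j_1(x)}{h}+O(n^{-c'}),
\end{equation*}
locally uniformly in $x$. The left-hand side does not depend on $h$. Given a small $h$, choose $n=\lfloor h^{-4/c}\rfloor$. The difference quotients at $h$ and at any $h'\in[h^{3/2},h]$ then differ by $O(h^{4c'/c})$. They therefore converge locally uniformly as $h\to0$, at this rate. Hence $j_1$ is continuously differentiable, and
\begin{equation}\label{Var}
\Gamma_n(\lfloor xn\rfloor)=j_1'(x)\,j_2(x)+O(n^{-c'}).
\end{equation}
With Step 1, this proves \eqref{Tlc}.

\smallskip

\noindent\emph{Step 4: positivity.} We work under (G$_0$) and omit the index $k=\lfloor xn\rfloor$. Let $\delta=n^{-c'/7}$, $d=\lfloor\delta n\rfloor$ and $\Pi_d=\Pi_{(-d,0]}$. The matrix $S'=S-X^*\Pi_dX$ is $1-d/n$ times the Gram matrix associated with $n-d$ observations. Since $j_2\ge1$ is nondecreasing, \eqref{LLN} shows that $\la(S'^{-1}-S^{-1})z^k,z^k\ra\ge\delta/2$ w.o.p. But $(S'^{-1}-S^{-1})z^k=S'^{-1}X^*\Pi_dr_2$. Therefore $\delta\prec\Vert\Pi_dr_2\Vert$.

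Let $g=\Pi_{[1,d)}c_1$. Its values are centered by \eqref{Sym}, so Lemma \ref{LemField} and a grid give $\Vert g\Vert_\infty\prec\sqrt\delta$. Both $\bar c_1$ and $r_2$ have only nonpositive frequencies, whence
\begin{equation*}
\Pi_d\alpha=\Pi_d\big((J_1+\bar g)\,\Pi_dr_2\big).
\end{equation*}
It follows that $\delta\prec\Vert\alpha\Vert$. For $1-s\le\delta^3$, we have $\Vert v-v^s\Vert_\infty\prec\delta^{3/2}$, and the resolvent identity gives $\Vert\alpha-\alpha^s\Vert^2\prec\delta^3$. For these $s$ and large $n$,
\begin{equation*}
\dE_0\la\alpha,\alpha^s\ra=\dE_0\Vert\alpha\Vert^2-\tfrac12\dE_0\Vert\alpha-\alpha^s\Vert^2\ge\delta^3 .
\end{equation*}
Thus $\Gamma_n(k)\ge\delta^6=n^{-6c'/7}$, and \eqref{Var} forces $j_1'(x)>0$. \hfill$\Box$

\bigskip

\noindent\textbf{Proof of Proposition \ref{PropUniv}.} Consider the functions obtained by applying $m\ge0$ of the derivatives $\partial_t,\bar\partial_t$ to an entry of $S_k^{-1}$ and multiplying by $n^{m/2}$. For each fixed $m$, they are bounded by a polynomial in $\Vert v\Vert_\infty$ and $\Vert S_k^{-1}\Vert$. So they are $O_\prec(1)$ under (H). This remains true uniformly when one $V_t$ is changed by $O_\prec(1)$, since $X_k$ then moves by $O_\prec(n^{-1/2})$. Such a change therefore modifies each function by $O_\prec(n^{-1/2})$.

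The map $V_t\mapsto\de^{\di(\varphi+t\vartheta)}V_t$ multiplies each of these functions by a character of $(\varphi,\vartheta)$, which we identify with an element of $\dZ^2$ called its charge. The entry $(a,b)$ has charge $\pm(0,a-b)$, and derivatives in the $t$-th variable add an integer multiple of $(1,t)$. Let $\cC$ be the class of functions with nonzero charge. The normalized derivatives of $F\in\cC$ in the $t$-th variable remain in $\cC$, except for at most one value of $t$. There is no exception when $F$ is an off-diagonal entry. Every $F\in\cC$ is a Fourier coefficient of a field and is centered under (G$_0$). By Lemma \ref{LemField}, $F\prec n^{-1/2}$ under (G$_1$).

Suppose that all members of $\cC$ are $O_\prec(\Lambda)$ under (H), where $n^{-1/3}\le\Lambda\le1$. This holds for $\Lambda=1$. Set $\Lambda'=n^{-1/6}\Lambda$, and take $F\in\cC$ and an even $\ell\ge4$. As the $t$-th variable ranges between $0$ and $V_t$, the third real derivative of $|F|^\ell$ in this variable is
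\begin{equation*}
\prec n^{-3/2}\sum_{i=1}^3\big(|F|+n^{-1/2}\big)^{\ell-i}\Lambda_t^i,
\end{equation*}
where $\Lambda_t=1$ for the exceptional $t$ and $\Lambda_t=\Lambda$ otherwise. Note that $n^{-3/2}\sum_t\Lambda_t^i\le2\Lambda'^{\,i}$.

Replace the variables by Gaussian ones, one at a time. The first two moments agree, so only the third order Taylor remainders are left. By H\"older's inequality, the maximum $\mathfrak m$ of $\dE|F|^\ell$ over all sequences satisfying (H) obeys
\begin{equation*}
\mathfrak m\prec\Lambda'^{\,\ell}+\sum_{i=1}^3\mathfrak m^{1-i/\ell}\Lambda'^{\,i}.
\end{equation*}
Hence $\mathfrak m\prec\Lambda'^{\,\ell}$ for every even $\ell\ge4$, that is, $F\prec\Lambda'$. After three iterations, all members of $\cC$ are $O_\prec(n^{-1/2})$.

The same calculation with $F=J_b^k-j_b(k/n)$, $\Lambda_t=1$ and $\Lambda'=n^{-c}$ transfers the second bound of \eqref{LLN}. Finally, the $i$-th derivative of $\eta_k$ in $V_t$ is now known to be $O_\prec(n^{-i/2})$. The third derivative of $\exp(\di y\sum a_k\eta_k)$ is thus $O_\prec(n^{-3/2})$ for each fixed $y$. A last replacement shows that the characteristic functions under (H) and (G$_1$) differ by $O_\prec(n^{-1/2})$. \hfill$\Box$

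\bigskip

\noindent\textbf{Proof of Theorem \ref{ThmMain}.} We have $\kappa=j_1'/j_1$, which is continuous and positive by Proposition \ref{PropTlc}. Let $p'=p-p_0$. For $m\ge p_0$, let $\cK_m$ be the space of the functions $P/\cA$, where $P$ is a real polynomial of degree less than $m$. By inclusion and equality of dimensions,
\begin{equation*}
\mathrm{span}\{z^i/\cA,\ 1\le i\le p'+m\}=\mathrm{span}\{z,\dots,z^{p'}\}\oplus z^{p'+1}\cK_m .
\end{equation*}
Moreover, $Y_t-V_t$ is a combination of the first $p_0$ lags of $Y$. Since the initial values are zero, $\cR_{p'+m}$ is exactly the residual sum of squares of $V$ regressed on its first $p'$ lags and on the series $L^{p'+1}f(L)V$, $f\in\cK_m$.

Fix an orthonormal basis of $\cK_{p_0+q}$ whose first $p_0$ elements span $\cK_{p_0}$. Its Taylor coefficients decay exponentially, so truncating after $d=\lfloor\log^2n\rfloor$ terms causes an error smaller than any power of $1/n$. Let $U_m$ be the $d\times m$ matrix of the first $m$ truncated vectors, and let $k=p'+d$.

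Write $j_b$ for $j_b(p/n)$ and $\eta=(\eta_{p'+1},\dots,\eta_k)^T$. By \eqref{Rec1} and Proposition \ref{PropUniv}, for $p'<l\le k$,
\begin{equation*}
(S_k^{-1})_{l0}=n^{-1/2}\eta_l+O_\prec(n^{-1})\qquad\text{and}\qquad(S_k^{-1})_{ll}=J_2^l+O_\prec(n^{-1}).
\end{equation*}
So the block of $S_k^{-1}$ indexed by $\{0\}\cup\{p'+1,\dots,k\}$ is
\begin{equation*}
\begin{pmatrix}j_1+O_\prec(n^{-c})&n^{-1/2}\eta^T+O_\prec(n^{-1})\\ n^{-1/2}\eta+O_\prec(n^{-1})&j_2I_d+O_\prec(n^{-c})\end{pmatrix},
\end{equation*}
with $\Vert\eta\Vert\prec1$. Its inverse $\Sigma$ is the Gram matrix of the corresponding lags after the lags $1,\dots,p'$ have been projected out. The blocks of $\Sigma$ are
\begin{equation*}
\Sigma_{00}=\frac1{j_1}+O_\prec(n^{-c}),\quad\Sigma_{10}=-\frac{\eta+O_\prec(n^{-c})}{\sqrt n\,j_1j_2},\quad\Sigma_{11}=\frac{I_d}{j_2}+O_\prec(n^{-c}).
\end{equation*}
In particular, $U_m^T\Sigma_{11}U_m$ is well conditioned, which makes the truncation negligible. For $m=p_0$ and $m=p_0+q$, the Schur complement formula gives
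\begin{equation}\label{Final}
\frac{\cR_{p'+m}}n=\Sigma_{00}-\frac{\Vert U_m^T\eta\Vert^2}{n\,j_1^2\,j_2}+O_\prec(n^{-1-c}).
\end{equation}
Hence $\cR_p/n=\varrho(p/n)+O_\prec(n^{-c})$, and the Borel-Cantelli lemma gives the almost sure convergence.

Let $U$ consist of the last $q$ columns of $U_{p_0+q}$. Subtracting the two instances of \eqref{Final},
\begin{equation*}
\wh T_n=\frac{\Vert U^T\eta\Vert^2}{j_1\,j_2}+O_\prec(n^{-c}).
\end{equation*}
Since $U^TU\to I_q$, Proposition \ref{PropUniv} and the Cram\'er-Wold device show that $U^T\eta$ converges in distribution to $\cN(0,j_1'(x)j_2(x)I_q)$. Therefore $\wh T_n$ converges in distribution to $\kappa(x)\chi^2_q$. The statement on $\wh F_n$ follows, because $\cR_{p+q}/\cR_p$ tends to $1$ in probability. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{Anatolyev} S. Anatolyev. Inference in regression models with many regressors. \emph{J. Econometrics} 170 (2012), 368--382.

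\bibitem{ADT} A. Aptekarev, S. Denisov and D. Tulyakov. On a problem by Steklov. \emph{J. Amer. Math. Soc.} 29 (2016), 1117--1165.

\bibitem{AL} M. Avellaneda and F.-H. Lin. Compactness methods in the theory of homogenization. \emph{Comm. Pure Appl. Math.} 40 (1987), 803--847.

\bibitem{Berk} K. N. Berk. Consistent autoregressive spectral estimates. \emph{Ann. Statist.} 2 (1974), 489--502.

\bibitem{Breusch} T. S. Breusch. Testing for autocorrelation in dynamic linear models. \emph{Australian Economic Papers} 17 (1978), 334--355.

\bibitem{BW} P. M. T. Broersen and H. E. Wensink. On finite sample theory for autoregressive model order selection. \emph{IEEE Trans. Signal Process.} 41 (1993), 194--204.

\bibitem{BDJ} W. Bryc, A. Dembo and T. Jiang. Spectral measure of large random Hankel, Markov and Toeplitz matrices. \emph{Ann. Probab.} 34 (2006), 1--38.

\bibitem{Chatterjee} S. Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143 (2009), 1--40.

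\bibitem{Durbin} J. Durbin. Testing for serial correlation in least-squares regression when some of the regressors are lagged dependent variables. \emph{Econometrica} 38 (1970), 410--421.

\bibitem{Godfrey} L. G. Godfrey. Testing against general autoregressive and moving average error models when the regressors include lagged dependent variables. \emph{Econometrica} 46 (1978), 1293--1301.

\bibitem{GuptaSeo} A. Gupta and M. H. Seo. Robust inference on infinite and growing dimensional time series regression. \emph{Econometrica} 91 (2023). arXiv:1911.08637.

\bibitem{Jirak} M. Jirak. Simultaneous confidence bands for Yule-Walker estimators and order selection. \emph{Ann. Statist.} 40 (2012), 494--528.

\bibitem{Kiviet} J. F. Kiviet. On the rigour of some misspecification tests for modelling dynamic relationships. \emph{Rev. Econom. Stud.} 53 (1986), 241--261.

\bibitem{KY} A. Knowles and J. Yin. Anisotropic local laws for random matrices. \emph{Probab. Theory Related Fields} 169 (2017), 257--352.

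\bibitem{LMF} D. T. L. Lee, M. Morf and B. Friedlander. Recursive least squares ladder estimation algorithms. \emph{IEEE Trans. Acoust. Speech Signal Process.} 29 (1981), 627--641.

\bibitem{MT} F. Murat and L. Tartar. $H$-convergence. In \emph{Topics in the Mathematical Modelling of Composite Materials}, Birkh\"auser, 1997, 21--43.

\bibitem{Nielsen} B. Nielsen. Order determination in general vector autoregressions. \emph{IMS Lecture Notes Monogr. Ser.} 52 (2006), 93--112.

\bibitem{Pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Lecture Notes in Math.} 1206, Springer, 1986, 167--241.

\bibitem{Proia} F. Pro\"ia. Testing for residual correlation of any order in the autoregressive process. arXiv:1312.2240.

\bibitem{RV} M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. \emph{Int. Math. Res. Not.} (2015), 9594--9617.

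\bibitem{SV} A. Sen and B. Vir\'ag. The top eigenvalue of the random Toeplitz matrix and the sine kernel. \emph{Ann. Probab.} 41 (2013), 4050--4079.

\bibitem{SCC} P. Sur, Y. Chen and E. J. Cand\`es. The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. \emph{Probab. Theory Related Fields} 175 (2019), 487--558.

\end{thebibliography}

\end{document}
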